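# A SHORT CONVERGENCE PROOF FOR AN INERTIAL EXTRAGRADIENT METHOD FOR DOUBLE-HIERARCHICAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Tan and Cho stated a strong convergence theorem for an inertial extragradient method in Hilbert space. The method solves a strongly monotone, Lipschitz variational inequality over the solution set of a pseudo-monotone, Lipschitz, sequentially weakly continuous one. We give a short, self-contained proof under their assumptions on the operators and parameters. It needs no preliminary bound on the iterates and no lemma on real sequences. We prove the theorem for the extragradient step that those authors describe. Their displayed algorithm has a misprint in this step, and an example shows that the misprinted iteration can diverge.

*2010 Mathematics Subject Classification.* 47H05, 47J20, 47J25.

*Key words and phrases.* Hierarchical variational inequality, extragradient method, inertia, pseudo-monotone operator, strong convergence.

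## 1. Introduction-preliminaries

**Problem 1.1.** Given a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and an operator $A:H\to H$, find a point of

$$VI(C,A):=\{p\in C:\ \langle Ap,u-p\rangle\ge 0,\ \forall u\in C\}.$$

This problem covers the optimality conditions of smooth convex programs, as well as saddle point and equilibrium problems. Many methods for it use the metric projection $P_C$, which satisfies

$$\langle x-P_Cx,\,u-P_Cx\rangle\le 0,\qquad \forall x\in H,\ u\in C. \tag{1.1}$$

We call $A$ (i) *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$; (ii) *$\kappa$-strongly monotone*, where $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y\in H$; (iii) *pseudo-monotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$; (iv) *sequentially weakly continuous on $C$* if $Ax_k\rightharpoonup Ax$ whenever $x_k\rightharpoonup x$ in $C$.

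When Problem 1.1 has many solutions, a second operator can select one of them.

**Problem 1.2.** Given $A_1,A_2:H\to H$, find $p\in VI(C,A_1)$ such that

$$\langle A_2p,q-p\rangle\ge0,\qquad\forall q\in VI(C,A_1). \tag{1.2}$$

Two classical iterations are relevant. The extragradient method of Korpelevich [4] is

$$y_k=P_C(x_k-\lambda A_1x_k),\qquad x_{k+1}=P_C(x_k-\lambda A_1y_k). \tag{1.3}$$

Vuong [13] proved its weak convergence for solvable problems with a pseudo-monotone, $L$-Lipschitz, sequentially weakly continuous operator and $0<\lambda<1/L$. The hybrid steepest descent method of Yamada [15] is

$$x_{k+1}=(I-t_kA_2)Tx_k.$$

It is designed for variational inequalities over the fixed point set of a nonexpansive mapping $T$. Maingé [6] combined the two ideas for monotone operators, and general results for sequences of quasi-nonexpansive mappings appear in [1, 2].

Liu, Tan and Cho [5] added inertia and treated pseudo-monotone $A_1$. Their proof bounds the iterates, derives two estimates for squared distances, and then separates two cases, using lemmas of Xu [14] and Maingé [7]. The properties of the extragradient step are quoted from [13].

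The shortest proofs we know for methods of this kind are those given for close variants in [11, 12]. They keep the boundedness step and both estimates, and move the case distinction into a lemma of Saejung and Yotkaew [9]. For pseudo-monotone operators, weak cluster points are identified by a further argument, which uses a sequence of tolerances, perturbations along $A_1y_k/\|A_1y_k\|^2$, and Minty's lemma; see [12, Lemma 3.2].

Our only preliminary is the small-step form of a standard estimate (cf. [15]).

**Lemma 1.3.** *If $A$ is $\kappa$-strongly monotone and $\iota$-Lipschitz, and $0<t\le\min\{\kappa/\iota^2,1/\kappa\}$, then*

$$\|(I-tA)x-(I-tA)y\|\le(1-\kappa t/2)\|x-y\|,\qquad\forall x,y\in H.$$

*Proof.* The square of the left side is at most $(1-2\kappa t+\iota^2t^2)\|x-y\|^2$, and $1-2\kappa t+\iota^2t^2\le1-\kappa t\le(1-\kappa t/2)^2$. □

In this note we prove [5, Theorem 2.3] by showing that each late step either lands in a prescribed ball around the solution or approaches the solution by a fixed multiple of $t_k$. One inequality, (2.5) below, takes the place of the boundedness step, the two estimates and the lemmas on real sequences. Weak cluster points are identified by testing at a single point of a segment.

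Several ideas are borrowed. Examining only the indices at which the distance fails to decrease is Maingé's idea [6, 7]. Trapping iterates in a ball is a classical Lyapunov argument, used for viscosity methods in [10], for example. Moving along a segment is Minty's device [8]; see [3] for pseudo-monotone operators. Proposition 2.1 is the usual extragradient estimate, and the statement of Proposition 2.2 is essentially in [12, 13].

One correction to [5] is necessary. That paper describes its method as (1.3) with inertia and quotes an estimate for (1.3), but it prints the second projection as $P_C(y_k-\lambda_kA_1y_k)$. With that formula the theorem is false (Remark 2.4). We use the extragradient formula $P_C(w_k-\lambda_kA_1y_k)$, and we add no hypothesis.

## 2. Algorithm and convergence

The following assumptions hold throughout this section.

- $C$ is a nonempty closed convex subset of a real Hilbert space $H$.
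- $A_1:H\to H$ is $L$-Lipschitz, and it is pseudo-monotone and sequentially weakly continuous on $C$.
- $A_2:H\to H$ is $\kappa$-strongly monotone and $\iota$-Lipschitz, and Problem 1.2 has a solution.
- The step sizes satisfy $0<a\le\lambda_k\le b<1/L$.

**Algorithm 1.** Choose $x_0,x_1\in H$, $\chi>0$, real numbers $\alpha_k$ and positive numbers $\mu_k$. For $k=1,2,\dots$, compute

$$\begin{aligned}
w_k&=x_k+\alpha_k(x_k-x_{k-1}),\\
y_k&=P_C(w_k-\lambda_kA_1w_k),\\
z_k&=P_C(w_k-\lambda_kA_1y_k),\\
x_{k+1}&=(I-\chi\mu_kA_2)z_k.
\end{aligned}$$

We first prove two facts about the extragradient step.

**Proposition 2.1.** *For every $p\in VI(C,A_1)$ and every $k$,*

$$\|z_k-p\|^2+(1-bL)\big(\|w_k-y_k\|^2+\|y_k-z_k\|^2\big)\le\|w_k-p\|^2. \tag{2.1}$$

*Proof.* Omit the index $k$. Pseudo-monotonicity gives $\langle A_1y,y-p\rangle\ge0$. Hence, by (1.1),

$$\begin{aligned}
\langle w-z,p-z\rangle&\le\lambda\langle A_1y,p-z\rangle\le\lambda\langle A_1y,y-z\rangle,\\
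\langle w-y,z-y\rangle&\le\lambda\langle A_1w,z-y\rangle.
\end{aligned}$$

Adding, doubling and expanding the left side, we get

$$\begin{aligned}
\|z-p\|^2-\|w-p\|^2+\|w-y\|^2+\|y-z\|^2&\le2\lambda\langle A_1w-A_1y,z-y\rangle\\
&\le bL\big(\|w-y\|^2+\|y-z\|^2\big).\qquad\square
\end{aligned}$$

**Proposition 2.2.** *If $y_k\rightharpoonup q$ and $w_k-y_k\to0$ along a subsequence, then $q\in VI(C,A_1)$.*

*Proof.* All limits are taken along the subsequence. Since $C$ is weakly closed, $q\in C$. Suppose that $\langle A_1q,u-q\rangle<0$ for some $u\in C$. By continuity, there is a point $v=q+s(u-q)$, with $0<s<1$, such that $\langle A_1v,u-q\rangle<0$. Then $\langle A_1v,v-y_k\rangle\to s\langle A_1v,u-q\rangle<0$, so pseudo-monotonicity forces $\langle A_1y_k,v-y_k\rangle<0$ for large $k$. For such $k$, weak continuity gives

$$\langle A_1y_k,u-y_k\rangle<\langle A_1y_k,u-v\rangle\longrightarrow(1-s)\langle A_1q,u-q\rangle<0.$$

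However, (1.1) gives $\lambda_k\langle A_1w_k,u-y_k\rangle\ge\langle w_k-y_k,u-y_k\rangle$, and therefore

$$\langle A_1y_k,u-y_k\rangle\ge-(L+1/a)\|w_k-y_k\|\,\|u-y_k\|\longrightarrow0.$$

This is a contradiction. □

We can now prove the convergence theorem. The further restrictions $\lambda_k,\mu_k<1$ and $\chi<2\kappa/\iota^2$ made in [5] are not needed.

**Theorem 2.3.** *In addition to the standing assumptions, suppose that*

$$\mu_k\to0,\qquad\sum_{k=1}^\infty\mu_k=\infty,\qquad\frac{\alpha_k}{\mu_k}\|x_k-x_{k-1}\|\to0.$$

*Then Problem 1.2 has exactly one solution, and the sequence $\{x_k\}$ of Algorithm 1 converges strongly to it.*

*Proof.* Let $p$ be any solution, and put $t_k=\chi\mu_k$ and $d_k=\|x_k-p\|$. Fix $\varepsilon>0$ and set $\delta=\kappa\varepsilon/8$. It suffices to show that

$$d_{k+1}\le\max\{\varepsilon,\ d_k-\delta t_k\}\qquad\text{for all large }k. \tag{2.2}$$

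Indeed, since $\sum t_k=\infty$, (2.2) forces $d_k$ to reach $[0,\varepsilon]$ and then keeps it there. As $\varepsilon$ is arbitrary, $x_k\to p$. Since $p$ was any solution, this also proves uniqueness.

Suppose that (2.2) fails for infinitely many $k$. From now on, $k$ runs through these indices only and is large. Since $\|w_k-x_k\|/t_k\to0$, we have

$$d_{k+1}>\varepsilon,\qquad\|w_k-p\|\le d_k+\delta t_k<d_{k+1}+2\delta t_k. \tag{2.3}$$

Take the inner product of

$$x_{k+1}-p=\big[(I-t_kA_2)z_k-(I-t_kA_2)p\big]-t_kA_2p$$

with the unit vector $e_k=(x_{k+1}-p)/d_{k+1}$. Lemma 1.3 yields

$$d_{k+1}\le(1-\kappa t_k/2)\|z_k-p\|-t_k\langle A_2p,e_k\rangle. \tag{2.4}$$

Inserting (2.4) into (2.3) and dividing by $t_k$, we obtain

$$\frac{\|w_k-p\|-\|z_k-p\|}{t_k}+\frac{\kappa}{2}\|z_k-p\|\le2\delta-\langle A_2p,e_k\rangle. \tag{2.5}$$

The right side is at most $2\delta+\|A_2p\|$, and both terms on the left are nonnegative by (2.1). Hence $\{z_k\}$ is bounded and $\|w_k-p\|-\|z_k-p\|\to0$. It follows that $\|w_k-p\|^2-\|z_k-p\|^2\to0$, so (2.1) gives $w_k-y_k\to0$ and $y_k-z_k\to0$. Also, $x_{k+1}-z_k=-t_kA_2z_k\to0$.

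Pass to a subsequence along which $y_k\rightharpoonup q$ and $d_{k+1}\to r$, where $r\ge\varepsilon$. Then $\|z_k-p\|\to r$ and $e_k\rightharpoonup(q-p)/r$, while $q\in VI(C,A_1)$ by Proposition 2.2. Dropping the first term of (2.5), taking the limit and using (1.2), we find

$$\frac{\kappa\varepsilon}{2}\le\frac{\kappa r}{2}\le2\delta-\frac{\langle A_2p,q-p\rangle}{r}\le2\delta=\frac{\kappa\varepsilon}{4}.$$

This contradiction proves (2.2). □

**Remark 2.4.** Suppose that $z_k=P_C(y_k-\lambda_kA_1y_k)$, as printed in [5]. Take $H=C=\mathbb R^2$, let $A_1$ be the rotation through $\pi/2$, and let $A_2=I$. Choose $\chi=1$, $\lambda_k=1/2$, $\mu_k=1/(k+1)$ and $\alpha_k=0$. All hypotheses of [5, Theorem 2.3] hold, and the solution is $0$. But $\|z_k\|=\frac54\|x_k\|$, so

$$\|x_k\|=\frac1k\Big(\frac54\Big)^{k-1}\|x_1\|\to\infty\qquad\text{whenever }x_1\ne0.$$

The step that fails for the printed formula is the estimate quoted in [5, Proposition 2.1],

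$$\|z_k-p\|^2\le\|w_k-p\|^2-(1-\lambda_k^2L^2)\|w_k-y_k\|^2.$$

Whenever the printed iteration does satisfy this estimate at a solution $p$ of Problem 1.2, our proof applies to it too. Indeed, nonexpansiveness of $P_C$ gives $\|y_k-z_k\|\le2\|w_k-y_k\|$, so (2.1) holds with $(1-b^2L^2)/5$ in place of $1-bL$. The formula for $z_k$ is used nowhere else.

## 3. Conclusion

We have proved the strong convergence theorem of Liu, Tan and Cho under its original hypotheses, with the misprint in the extragradient step corrected. The proof rests on the one-step alternative (2.2), which follows from the single inequality (2.5). The only outside facts it uses are (1.1) and the basic properties of weak convergence in Hilbert space.
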